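# A Short Proof of a Corrected Rate Theorem for Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulated annealing on a finite set is often studied under the schedule $T_k=T/\log k$. The main asymptotic theorem of Gelfand and Mitter asserts, under conditions on path energies, that the chain then converges to a given set $I$ at an explicit polynomial rate. That theorem is false as printed. Convergence can fail for a nonsymmetric proposal matrix, and the rate can fail for a symmetric one. We prove a corrected theorem, for any proposal matrix and any set $I$ which every state can reach, over the whole original range of $T$. Its exponent is computed from forests instead of paths, and its proof rests on one induction on time. For symmetric proposals we recover the printed convergence statement, and also the printed rate when $I$ is the set of global minima or $T$ is large enough. We also find the exact polynomial order of the state probabilities, for initial distributions of full support and all but finitely many $T$. This determines the problems for which the printed rate is valid.

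## 1. Introduction

Simulated annealing [1] searches for small values of an energy $U$ on a finite set $\Omega$. Moves are proposed by a stochastic matrix $Q=[q_{ij}]$, and uphill moves are accepted less and less often as a temperature $T_k>0$ falls. The result is a Markov chain $\{x_k\}$ whose transition matrix $P_k$ at time $k$ has entries

$$p_{ij}(k)=q_{ij}\,e^{-c_{ij}/T_k},\qquad c_{ij}=\max[0,U_j-U_i],\qquad j\ne i,$$

with the remaining mass on the diagonal. Throughout, $T>0$ is fixed and $T_k=T/\log k$ for large $k$.

Gelfand and Mitter [2] considered a partition $\{I,J\}$ of $\Omega$ and asked how fast $P\{x_k\in J\}$ tends to zero. Their Theorem 4.2 gives an answer for arbitrary $Q$. It cannot be proved at its printed strength, because it has counterexamples. Our aim is a short proof of what is true in its place. Their finite-time bound and almost sure results do not depend on that theorem, and we do not treat them.

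Several other approaches are known. Hajek [3] found the threshold on $T$ for convergence to the global minima under weak reversibility. Holley and Stroock [4] treated reversible chains through spectral gap and Sobolev estimates. Tsitsiklis [5] estimated transition probabilities on successive time scales. Catoni [6] and Trouvé [7] proved large deviation estimates over a hierarchy of cycles. Connors and Kumar [8] and Desai, Kumar and Kumar [9] studied occupation probabilities summed over time, the latter by comparison with the chain at fixed temperature. The results closest to ours are those of Chiang and Chow [10], [11], who derived exact asymptotics of the state probabilities from the forward equations, in continuous time and under slow cooling.

Orders of magnitude of the kind obtained here are thus familiar. Our contribution is the proof, together with the correction to [2], which we have not seen noted before. We write down one explicit supersolution of the forward equation. No spectral estimate, reversibility, cycle decomposition or induction over time scales is needed, and no result of the papers above is used.

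Section 2 fixes notation and recalls the statement from [2]. Section 3 gives the counterexamples. Section 4 opens with the central estimate, Proposition 4.1, from which the classical case of symmetric $Q$ and global minima follows in a few lines. We then prove the corrected theorem, show that the method is sharp, and determine what remains of the printed statement. The Appendix proves the elementary facts about forests that we use.

## 2. Notation and Preliminaries

Unless we say otherwise, $Q$ and the initial distribution are arbitrary. Put $p_j^{(k)}=P\{x_k=j\}$, and let $S^*$ be the set of global minima of $U$. Inequalities between vectors or matrices are entrywise. Asymptotic notation refers to $k\to\infty$, and $f\asymp g$ means $f=O(g)$ and $g=O(f)$.

**Paths.** An *arrow* is a pair $i\to j$ with $i\neq j$ and $q_{ij}>0$. Its energy is $c_{ij}$, and the energy of a collection of arrows is the sum of their energies. Let $U_{ij}$ be the least energy of a path from $i$ to $j$. An empty minimum is $\infty$. For a partition $\{I,J\}$ of $\Omega$ put

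$$U_{jI}=\min_{i\in I}U_{ji},\qquad U_{Ij}=\min_{i\in I}U_{ij},\qquad U^*=\max_{j\in J}U_{jI},\qquad \gamma=\min_{j\in J}\,[U_{Ij}-U_{jI}].$$

We have $c_{ij}-c_{ji}=U_j-U_i$. So if $Q$ is symmetric, reversing paths gives

$$U_{ij}=U_{ji}+U_j-U_i. \tag{2.1}$$

Theorem 4.2 of [2] is the following assertion.

**Statement GM** Suppose that

(a) for some $d$, each $U_{jI}$, $j\in J$, is attained in exactly $d$ steps, where holding steps of positive probability are allowed and cost nothing;

(b) every state can reach $I$;

(c) $\gamma>0$.

If $T>U^*$, then $P\{x_k\in J\}\to0$. If also $\gamma<\infty$, then $P\{x_k\in J\}=O(k^{-\gamma/T})$.

**The frozen chain.** For fixed $k$, the *frozen chain* is the homogeneous chain with matrix $P_k$. Assume (b), let $A$ be the restriction of $P_k$ to $J\times J$, and put

$$G=\sum_{n\ge0}A^n=(\mathrm{Id}-A)^{-1},\qquad b=\Big[\sum_{i\in I}p_{ij}(k)\Big]_{j\in J},\qquad \mu=bG .$$

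Thus $G_{ij}$ is the mean number of visits which the frozen chain, started at $i$, pays to $j$ before entering $I$. These objects depend on $k$, which we usually suppress.

**Regular functions.** Call a function of $k$ *regular* if, for large $k$, it is a quotient of two finite sums $\sum_r a_rk^r$ with real coefficients and exponents. Such functions form a field. It contains the entries of $P_k$, since $p_{ij}(k)=q_{ij}k^{-c_{ij}/T}$ for $j\ne i$. A sum with leading term $ak^r$ has increments $O(k^{r-1})$, so every nonzero regular $f$ satisfies

$$f(k+1)/f(k)=1+O(1/k). \tag{2.2}$$

A regular function is eventually monotone, because its derivative is regular and so has a constant sign for large $k$.

**Forests.** These are not needed until after Corollary 4.1. For $R\subset\Omega$, an *$R$-forest* consists of one arrow out of each state not in $R$, chosen so that no cycle is formed. Following the arrows, each state *leads to* a unique root in $R$, and a root leads to itself. The states leading to $j$ form the *tree* of $j$.

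Let $F(R)$ be the least energy of an $R$-forest. It is finite exactly when every state can reach $R$. Let $F_{ij}(R)$ be the least energy of an $R$-forest in which $i$ leads to the root $j$. Write $R+j$ and $R-i$ for adding and removing a state. When $F(R)<\infty$ put

$$h_j(R)=\min_{i\in R}F_{ij}(R-i+j)-F(R)\quad(j\notin R),\qquad h_j(R)=0\quad(j\in R).$$

The number $h_j(I)$ will take the place of $U_{Ij}-U_{jI}$.

## 3. Two Counterexamples

In both examples every state of $I$ has positive holding probability. Optimal paths can therefore be padded to a common length, and (a) holds.

**Example 3.1** (Convergence fails.) Let $\Omega=\{1,2,3,4\}$, $U=(0,3,5,1)$, and

$$q_{12}=q_{23}=q_{43}=1,\qquad q_{31}=q_{34}=\tfrac12 .$$

This $Q$ is irreducible. Take $I=S^*=\{1\}$. For $j=2,3,4$ we have $U_{Ij}=3,5,5$ and $U_{jI}=2,0,4$. So (a), (b), (c) hold, with $U^*=4$ and $\gamma=1$.

States 1 and 4 receive the same inflow. Hence $z_k=p_4^{(k)}-p_1^{(k)}$ satisfies, for large $k$,

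$$z_{k+1}=(1-k^{-4/T})\,p_4^{(k)}-(1-k^{-3/T})\,p_1^{(k)}\ \ge\ (1-k^{-3/T})\,z_k .$$

For every $T>4$ the series $\sum k^{-3/T}$ diverges, so $\liminf z_k\ge0$. Therefore $\limsup P\{x_k\in I\}\le\frac12$. ◀

**Example 3.2** (The rate fails for symmetric $Q$.) Let $\Omega=\{1,\dots,7\}$ and $U=(1,4,3,4,2,4,0)$. Let $q_{ij}=\frac12$ for $|i-j|=1$, and $q_{11}=q_{77}=\frac12$. Take $I=\{i:U_i\le1\}=\{1,7\}$. For $j=2,\dots,6$,

$$U_{Ij}=3,3,4,4,4,\qquad U_{jI}=0,1,1,2,0 .$$

So (a), (b), (c) hold, with $U^*=\gamma=2$. Let $2<T<3$ and $x_0=1$.

Suppose a nonnegative sequence eventually satisfies $z_{k+1}\ge(1-k^{-\alpha})z_k+ck^{-\beta}$, with $c>0$ and $0<\alpha<1$. Iterating over the last $\lfloor k^\alpha\rfloor$ steps gives $z_k\gtrsim k^{\alpha-\beta}$, where $\gtrsim$ omits a positive constant. This applies to states 3 and 5, which are left with probabilities $k^{-1/T}$ and $k^{-2/T}$.

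Since $\sum k^{-3/T}<\infty$, the chain stays at 1 forever with positive probability. We obtain in turn

$$p_1^{(k)}\gtrsim1,\quad p_2^{(k)}\gtrsim k^{-3/T},\quad p_3^{(k)}\gtrsim k^{-2/T},\quad p_4^{(k)}\gtrsim k^{-3/T},\quad p_5^{(k)}\gtrsim k^{-1/T}.$$

The last bound contradicts the asserted rate $O(k^{-2/T})$. ◀

**Remarks on the examples** (1) The energy of a path measures the chance of traversing it in one attempt. A chain held in an intermediate well makes many attempts, and $U_{Ij}$ does not count them.

(2) The proof in [2] relies on part (ii) of the Lemma there, which claims that

$$\sum_{m=k_0}^k\frac{(k+1-m)^n}{m^\beta}\prod_{\ell=m+m_0}^k\Big(1-\frac a{\ell^\alpha}\Big)=O(k^{\alpha-\beta})$$

for every $n\geq 0$. For $0<\alpha<1$, the terms with $k^\alpha\le k-m\le2k^\alpha$ already contribute an amount of order $k^{(n+1)\alpha-\beta}$. So the claim fails for $n\ge1$.

## 4. Asymptotic Analysis

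We first bound the annealing chain by the frozen chain. All our upper bounds follow from this comparison by evaluating $\mu$.

**Proposition 4.1** Let $\{I,J\}$ be a partition such that every state can reach $I$. Suppose that $\operatorname{tr}G=O(k^\alpha)$ for some $\alpha<1$. Then for every $j\in J$ and every real $L$,

$$p_j^{(k)}=O(\mu_j+k^{-L}).$$

**Proof** Let $\tilde b$ be $b$ with $k^{-L-1}$ added to each entry. Since $p_i^{(k)}\le1$ for $i\in I$, the row vector $y_k=[p_j^{(k)}]_{j\in J}$ satisfies

$$y_{k+1}\le y_kA+\tilde b. \tag{4.1}$$

We construct a positive sequence satisfying the opposite inequality.

Let $\varphi_{il}$ be the probability that the frozen chain started at $i$ visits $l$ before $I$, time zero included. The Markov property gives $G_{il}=\varphi_{il}G_{ll}$ and $G_{ij}\ge\varphi_{il}G_{lj}$. Thus $G_{il}G_{lj}\le G_{ll}G_{ij}$, and summing over $l$ yields

$$G^2\le(\operatorname{tr}G)\,G. \tag{4.2}$$

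Fix $\theta\in(\alpha,1)$ and put $\delta=k^{-\theta}$. For large $k$ we have $\delta\operatorname{tr}G\le\frac12$. By (4.2), the series $\sum_{n\ge0}\delta^nG^{n+1}$ then converges and lies between $G$ and $2G$. Its sum is the inverse of $(1-\delta)\mathrm{Id}-A$. Hence

$$m_k=\tilde b\,\big[(1-\delta)\mathrm{Id}-A\big]^{-1}\qquad\text{satisfies}\qquad 0<m_k\le2\tilde bG .$$

By Cramer's rule the entries of $m_k$ are regular. Since $k\delta\to\infty$, (2.2) gives, for all $k$ from some $k_0$ on,

$$m_{k+1}\ \ge\ (1-\delta)\,m_k\ =\ m_kA+\tilde b. \tag{4.3}$$

Choose $C\ge1$ with $y_{k_0}\le Cm_{k_0}$. By (4.1), (4.3) and induction, $y_k\le Cm_k\le2C\tilde bG$ for all $k\ge k_0$. Finally $G_{ij}\le G_{jj}=O(k)$, so $(\tilde bG)_j=\mu_j+O(k^{-L})$. ∎

**Remarks on Proposition 4.1** (1) The trace hypothesis holds whenever $T>U^*$. Indeed, $1/G_{jj}$ is the probability that the frozen chain started at $j$ enters $I$ before returning to $j$. One way to do so is to follow a self-avoiding path of energy $U_{jI}$. Hence $G_{jj}=O(k^{U_{jI}/T})$.

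(2) The proof applies to any finite chain with regular transition probabilities. It does not cover chains whose transition probabilities are known only up to constant factors.

(3) The inequality $G_{il}G_{lj}\le G_{ll}G_{ij}$ is the familiar path product property of inverse M-matrices [12]. Using Cramer's rule to control dependence on a small parameter is also an old device; see Blackwell [13].

The classical case now follows.

**Corollary 4.1** Let $Q$ be symmetric, let every state be able to reach $I$, and let $T>U^*$. Put $u=\max_{i\in I}U_i$. Then $p_j^{(k)}=O(k^{-(U_j-u)/T})$ for $j\in J$. In particular, Statement GM holds for symmetric $Q$ and $I=S^*$.

**Proof** For large $k$ the vector $\pi_l=k^{-(U_l-u)/T}$ is invariant for $P_k$, by detailed balance, and it is at least 1 on $I$. Its restriction to $J$ therefore satisfies $\pi_J(\mathrm{Id}-A)\ge b$. Multiplying by $G$ gives $\mu\le\pi_J$, and Proposition 4.1 applies by Remark (1). If $I=S^*$, then $\gamma=\min_{j\in J}U_j-u$ by (2.1). ∎

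For arbitrary $Q$ we evaluate $\mu$ by forests. The *weight* of a forest is the product of $p_{lm}(k)$ over its arrows $l\to m$. Let $w(R)$ be the total weight of the $R$-forests, and $w_{ij}(R)$ that of those in which $i$ leads to $j$. These are sums of positive terms, so, with $k^{-\infty}=0$,

$$w(R)\asymp k^{-F(R)/T},\qquad w_{ij}(R)\asymp k^{-F_{ij}(R)/T}.$$

The next lemma is proved in the Appendix. Part (i) is the classical forest formula for the Green matrix; see Freidlin and Wentzell [14, Chapter 6] and Pitman and Tang [15].

**Lemma** (i) If every state can reach $I$, then $G_{lj}=w_{lj}(I+j)/w(I)$ for $l,j\in J$.

(ii) If $j\in R$, and $i$ does not lead to $j$ in some $R$-forest of least energy, then $F(R-j)\le F(R)+U_{ji}$.

(iii) If $Q$ is symmetric, $j\in R$ and $i\notin R$, then $F(R-j+i)\le F_{ij}(R)+U_i-U_j$.

Here is the corrected form of Statement GM.

**Theorem 4.1** Let $\{I,J\}$ be a partition such that every state can reach $I$. Suppose that $T>U^*$, or only that $T>F(I)-F(I+j)$ for all $j\in J$. Then

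$$p_j^{(k)}=O(k^{-h/T})\qquad\text{for every } j\in J \text{ and every real } h\le h_j(I).$$

In particular, put $\hat\gamma=\min_{j\in J}h_j(I)$. If $\hat\gamma>0$, then $P\{x_k\in J\}\to0$. If also $\hat\gamma<\infty$, then $P\{x_k\in J\}=O(k^{-\hat\gamma/T})$.

**Proof** Lemma (ii) with $R=I+j$ gives $F(I)-F(I+j)\le U_{jI}$, so the second hypothesis on $T$ is the weaker one. By Lemma (i), $G_{jj}=w(I+j)/w(I)\asymp k^{[F(I)-F(I+j)]/T}$. Hence Proposition 4.1 applies.

Fix $i\in I$, and add an arrow $i\to l$ to an $(I+j)$-forest in which $l$ leads to $j$. This produces each $(I-i+j)$-forest in which $i$ leads to $j$ exactly once. By Lemma (i), therefore,

$$\sum_{l\in J}p_{il}(k)\,G_{lj}=\frac{w_{ij}(I-i+j)}{w(I)}. \tag{4.4}$$

Summing over $i\in I$ gives $\mu_j\asymp k^{-h_j(I)/T}$. Take $L=h/T$ in Proposition 4.1. ∎

**Remarks on Theorem 4.1** (1) Condition (a) is not needed.

(2) In Example 3.1, $h_4(I)=5-6=-1$. In Example 3.2, $h_5(I)=4-3=1$, which matches the lower bound found there.

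(3) If $\gamma=\infty$, no arrow leaves $I$, and so $\hat\gamma=\infty$. Statement GM is thus true in this case.

The proof of the corrected theorem is complete. It remains to see how much of Statement GM it recovers. For this we apply it to a set chosen according to $T$. Put

$$\Psi(R)=F(R)+T\,|R|,$$

and let $M$ be a minimizer of $\Psi$ of largest cardinality. Call $T$ *critical* if $\Psi$ has minimizers of different cardinalities. Only finitely many $T$ are critical, since two sets of different sizes have the same finite value of $\Psi$ for at most one $T$.

**Theorem 4.2** (i) For every $T>0$, every $j\in\Omega$ and every real $h\le h_j(M)$, we have $p_j^{(k)}=O(k^{-h/T})$.

(ii) If $T$ is not critical and the initial distribution has full support, then $p_j^{(k)}\asymp k^{-h_j(M)/T}$ whenever $h_j(M)<\infty$.

**Proof** (i) The case $j\in M$ is trivial. For all $j\notin M$ we have $\Psi(M+j)>\Psi(M)$, that is, $T>F(M)-F(M+j)$. Apply Theorem 4.1 with $I=M$.

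(ii) Keep $I=M$. We first show that each $i\in M$ retains positive mass. Let $v_k$ be the row vector equal to 1 at $i$, to 0 on $M-i$, and to (4.4) at $j\notin M$. It is bounded, because $F(M-i+j)\ge F(M)$. Its entries are regular, hence eventually monotone, so $\sum_k\|v_{k+1}-v_k\|_1<\infty$.

The vector $v_kP_k$ agrees with $v_k$ off $M$. On $M$ it is the law of the state at which the frozen chain, started at $i$, first returns to $M$. Thus $\|v_kP_k-v_k\|_1=2e_k$, where $e_k$ is the probability that this state is not $i$. If $i$ cannot reach $M-i$, then $e_k=0$. Otherwise every state can reach $M-i$, and Lemma (i) for that set gives $1/e_k=w(M)/w(M-i)$. As $T$ is not critical, $F(M-i)-F(M)>T$. In either case $\sum e_k<\infty$.

We can therefore choose $n$ with $\sum_{k\ge n}\|v_kP_k-v_{k+1}\|_1\le\frac12$. Stochastic matrices do not increase $\|\cdot\|_1$, so

$$(v_nP_n\cdots P_{k-1})_i\ge\tfrac12,\qquad k>n .$$

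Since $e_k\to0$, the state $i$ lies on a closed walk of positive probability. So every state reachable from $i$ is the end of walks of every length. The zero pattern of $P_k$ does not depend on $k$, and the initial distribution has full support, so these states have positive probability at all times. In particular the law of $x_n$ dominates a positive multiple of $v_n$. Hence $\liminf p_i^{(k)}>0$.

Now we reverse the comparison in Proposition 4.1. For some $c>0$ and all large $k$ we have $y_{k+1}\ge y_kA+cb$. With $\delta$ as before, put

$$m_k'=b\,\big[(1+\delta)\mathrm{Id}-A\big]^{-1}=b\sum_{r\ge0}(-\delta)^rG^{r+1}.$$

Once $\delta\operatorname{tr}G\le\frac13$, (4.2) gives $\frac12\mu\le m_k'\le\frac32\mu$. By (2.2), for large $k$,

$$m_{k+1}'\le(1+\delta)\,m_k'=m_k'A+b .$$

The vector $m_k'$ is supported on states reachable from $M$, where $y_k$ is positive. So $y_k\ge c'm_k'$ holds at some large time with $0<c'\le c$, and by induction at all later times. Since $\mu_j\asymp k^{-h_j(M)/T}$, this is the required lower bound. ∎

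The next corollary shows that the upper bound (i) yields the rate in Statement GM for every problem $(U,Q,I)$ for which that assertion is true.

**Corollary 4.2** Assume (b) and $\gamma<\infty$. The estimate $P\{x_k\in J\}=O(k^{-\gamma/T})$ holds for all $T>U^*$ and all initial distributions if and only if $\min_{j\in J}h_j(M)\ge\gamma$ for all $T>U^*$.

**Proof** Sufficiency is Theorem 4.2(i). For necessity, fix $T>U^*$ and its set $M$. If $T'\in(U^*,T)$ is close enough to $T$, the minimizers of $\Psi$ at $T'$ are exactly the largest minimizers at $T$. So $T'$ is not critical, and Theorem 4.2(ii) applies at $T'$ with the same $M$. It forces $h_j(M)\ge\gamma$ for $j\in J$. ∎

For symmetric $Q$ and an arbitrary partition, the correction can be expressed through the original constants.

**Corollary 4.3** Let $Q$ be symmetric, assume (b) and (c), and let $T>U^*$. Then

$$P\{x_k\in J\}=O(k^{-\eta/T}),\qquad \eta=\min[\gamma,\;T-U^*]>0 .$$

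Thus for symmetric $Q$ the convergence asserted in Statement GM always holds, and the asserted rate holds when $T\ge U^*+\gamma$.

**Proof** Fix $j\in J$, and choose $i\in I$ with $U_{ji}=U_{jI}$. By (2.1), $U_j-U_i\ge U_{Ij}-U_{jI}\ge\gamma$. Let $R$ contain $j$, with $F(R)<\infty$, and take an $R$-forest of least energy. If $i$ leads to $j$, Lemma (iii) gives $\Psi(R-j+i)\le\Psi(R)-\gamma$. If not, Lemma (ii) gives $\Psi(R-j)\le\Psi(R)-(T-U^*)$.

Hence $\Psi(R)\ge\Psi(M)+\eta$ for every $R$ containing $j$. It follows that $j\notin M$. Taking $R=M-l+j$ for $l\in M$ gives $h_j(M)\ge\eta$, and Theorem 4.2(i) applies. ∎

**Remark on Corollary 4.3** Letting $T\uparrow3$ in Example 3.2 shows that $T-U^*$ cannot be replaced by $T-U^*+\epsilon$ for any fixed $\epsilon>0$.

## 5. Conclusion

Suppose that the frozen chain leaves $J$ in mean time $O(k^\alpha)$ with $\alpha<1$. Its mean occupation of $J$ can then be enlarged by a bounded factor to give a supersolution for the annealing chain. This observation proves a rate theorem for arbitrary proposal matrices under the schedule $T/\log k$, and the same comparison with the sign reversed gives the lower bounds. The path exponent of Gelfand and Mitter is valid for symmetric proposals and global minima. In general it must be replaced by a forest exponent.

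## 6. Appendix

**Proof of Lemma (i)** We use the standard exchange of arrows, as in [15, Section 2]. Fix $j\in J$ and put $g_l=w_{lj}(I+j)$, which vanishes for $l\in I$. For $l\in J$,

$$\big((\mathrm{Id}-A)g\big)_l=\sum_{m\in\Omega}p_{lm}(g_l-g_m)=\sum_{f,m}\operatorname{weight}(f)\,p_{lm}\,\big(\mathbf 1\{l\text{ leads to }j\}-\mathbf 1\{m\text{ leads to }j\}\big),$$

where $f$ runs over the $(I+j)$-forests.

If $l=j$, the nonzero terms are those in which $m$ leads to a root in $I$. Adding the arrow $j\to m$ produces each $I$-forest exactly once, so the sum is $w(I)$.

If $l\ne j$, let $l\to m'$ be the arrow of $f$ out of $l$. In a nonzero term, exactly one of $m$ and $m'$ leads to $j$, and neither of their routes passes through $l$. Replace the arrow $l\to m'$ by $l\to m$, and the index $m$ by $m'$. This is an involution on the nonzero terms which preserves absolute values and reverses signs. So the sum is zero.

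Thus $(\mathrm{Id}-A)g$ is $w(I)$ times the $j$th unit vector. Multiplying by $G$ gives the formula. ∎

**Proof of Lemma (ii)** We may assume $U_{ji}<\infty$. Take a self-avoiding path of that energy from $j$ to $i$, and stop it at its first state outside the tree of $j$. Insert its arrows into the forest, deleting any old arrows out of the same states. Each state of the old tree now leads to the path, and along it into another tree. The result is an $(R-j)$-forest of energy at most $F(R)+U_{ji}$. ∎

**Proof of Lemma (iii)** We may assume $F_{ij}(R)<\infty$. In a forest attaining it, reverse the arrows on the route from $i$ to $j$. This gives an $(R-j+i)$-forest. Since $c_{ml}-c_{lm}=U_l-U_m$, the energy changes by $U_i-U_j$. ∎
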